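# Convolve, Then Attend: Near-Minimax Feature Denoising on Sparse Latent Position Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph convolutional attention (CAT) computes attention scores from convolved features and applies them to the raw ones. Existing theory compares it with graph convolution (GCN) and graph attention (GAT) through sufficient conditions, and does not say whether some other design beats all three. We answer this for feature denoising on locally tree-like latent position graphs with Gaussian noise. We assume that the kernel and the clean features are Lipschitz, that the kernel is bounded above and below, and that convolution shrinks feature differences at a controlled rate.

Up to factors polylogarithmic in the degree, we determine the minimax risk over *all* networks that see $L$ hops and store $b$ trained bits, for every fixed $L$ and all levels of feature and structure noise. Whenever the graph improves the rate, an optimal network convolves over $a$ hops and then either attends over the remaining $L-a$ hops with raw values or, if $a=L$, reads a trained table. In particular, if the noise variance is at most the degree, one L-CAT layer, which interpolates between GCN, GAT and CAT, is near-minimax among two-hop networks that are not fitted to the data law. Convolutional networks with moderate Lipschitz constants need size polynomial in the degree to match it.

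## 1 Introduction

A graph neural network can average the features of a node's neighbors uniformly, as a GCN does (Kipf & Welling, 2017), or with weights computed from those features, as a GAT does (Veličković et al., 2018). Javaloy et al. (2023) proposed a third layer, CAT, whose weights are computed from convolved features. On a contextual stochastic block model (CSBM) they found that the best of the three depends on the data. They therefore introduced L-CAT, which interpolates between them.

This leaves three questions. Are these the right layers to interpolate between, or is a better one missing? What does attention contribute once the features have been convolved? How should a deeper network divide its hops between the two operations? Answering them requires lower bounds that hold for every architecture.

In this work we prove such bounds for denoising on locally tree-like latent position graphs, a continuous counterpart of the CSBM. Under the regularity assumptions of §4, and up to logarithmic factors, the answers are as follows.

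- **Convolving and then attending is optimal.** Theorem 1 gives the minimax risk of $L$-hop networks with $b$ trained bits. It is a minimum of explicit rates, one for each division of the hops, and no other architecture improves on it.
- **Attention replaces training.** Convolved features have little noise, but they are distorted in a way that depends on the data law. A network can store the correction in its weights, or it can estimate the correction from the neighborhood. CAT does the latter. With degree $D$, latent dimension $m$ and unit noise parameters, one unfitted CAT layer has risk about $D^{-2/(m+2)}$. To match this, a one-hop network needs about $D^{m/(m+2)}$ trained bits, and a convolutional network with moderate Lipschitz constants needs about that size (Theorem 3).
- **At two hops, no layer is missing.** If the noise variance is at most $D$, L-CAT with one fixed score function is near-minimax among unfitted two-hop networks (Corollary 4).

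## 2 Preliminaries

The input is an undirected graph on $[n]$ with features $X_i\in\mathbb R^d$. Let $B_t(i)$ be the set of nodes within distance $t$ of $i$, and let $N_i=B_1(i)\setminus\{i\}$. Unmarked vector norms are Euclidean.

**GCN, GAT and CAT.** With identity weight matrices and activation, the L-CAT layer of Javaloy et al. (2023) outputs $\sum_{j\in B_1(i)}\gamma_{ij}X_j$, where $\sum_j\gamma_{ij}=1$ and
$$\gamma_{ij}\propto\exp\big(\lambda_1\,\alpha(\tilde X_i,\tilde X_j)\big),\qquad \tilde X_i=\frac{X_i+\lambda_2\sum_{l\in N_i}X_l}{1+\lambda_2|N_i|}.\tag{1}$$
Here $\alpha$ is a score function and $\lambda_1,\lambda_2\in[0,1]$. The choice $\lambda_1=0$ gives GCN. For $\lambda_1>0$, the choice $\lambda_2=0$ gives GAT and $\lambda_2=1$ gives CAT.

**Convolved attention over several hops.** For $R\ge0$, define $\mathrm{CAT}(a,r)$ by
$$\bar X^a_j=\frac1{|B_a(j)|}\sum_{l\in B_a(j)}X_l,\qquad \Phi_i=\sum_{j\in B_r(i)}\gamma_{ij}X_j,\qquad \gamma_{ij}\propto e^{-R\|\bar X_i^a-\bar X_j^a\|_1}.\tag{2}$$
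Thus $\mathrm{CAT}(0,1)$ is a GAT layer and $\mathrm{CAT}(1,1)$ is a CAT layer. Like the score in the proofs of Javaloy et al., the $\ell_1$ score is a LeakyReLU network with one hidden layer.

**Local rules.** An *$L$-hop rule* is any measurable, possibly randomized, function of the subgraph induced on $B_L(i)$, rooted at $i$, and of its features. This includes every $L$-layer message-passing network, whatever its width, heads, aggregators or precision. $\mathrm{CAT}(a,r)$ is an $(a+r)$-hop rule.

## 3 Previous work

Scores computed from graph-filtered features also appear in Chen et al. (2022) and in Khalafi et al. (2026), who study denoising of the adjacency matrix. For images, Arias-Castro et al. (2012) compare linear filtering with weights computed from raw pixels and from patch averages. These are the lattice analogues of GCN, GAT and CAT. The view of attention as in-context kernel regression is established for sequences (Collins et al., 2024; Ching et al., 2026).

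On latent position graphs, Gjorgjevski et al. (2024) insert estimated latent distances into a Nadaraya–Watson estimator. Our upper bound follows this idea, with the added difficulty that the distances and the averaged values share the same noise. Chen et al. (2026) give rates for fitting graph neural networks from labels, where the limiting resource is the sample size.

### 3.1 On the limits of existing comparisons

Most comparisons use the CSBM (Deshpande et al., 2018). Convolution lowers the signal needed for classification (Baranwal et al., 2021), and repeated corrected convolutions lower it further (Wang et al., 2024). Attention on raw features helps in some noise regimes and not in others (Fountoulakis et al., 2023; Ma et al., 2025). The argument for CAT in Javaloy et al. (2023) applies when the convolved features are already well separated. A node-wise classifier on those features would then succeed too, so it does not show that the attention step is needed.

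Baranwal et al. (2023) identify the optimal local classifier for a sparse CSBM with known law, and Baranwal (2026) studies the value of depth in that model. Laha et al. (2026) show that an attention rule beats Lipschitz GCNs on contaminated high-dimensional geometric graphs. To our knowledge, no earlier work gives matching bounds over all $L$-hop rules when the law is unknown.

Our proofs borrow several classical ideas:

- the slow rates of regression with noisy covariates (Fan & Truong, 1993);
- moment matching (Lepski et al., 1999);
- information recursions on trees (Evans et al., 2000);
- hypercube lower bounds (Tsybakov, 2009);
- the comparison of a GCN with its population version (Keriven et al., 2020).

## 4 Convolved attention: rates and limits

Fix integers $m,L\ge1$ and $d\ge m+1$, and a constant $K\ge2(6m)^L$. Positive constants $c,C,D_0$ depend only on $m,L,d,K$. Throughout, $D\ge D_0$ and $\ell=\log D$. Proofs are in Appendix A.

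**Data model.** Positions $z_1,\dots,z_n$ are drawn independently from the uniform law $\pi$ on $[-1,1]^m$ and are not observed. Given the positions, edges and features are independent, with
$$A_{ij}\sim\mathrm{Ber}\big(D\,W(z_i,z_j)/n\big),\qquad X_i=f(z_i)+\sigma g_i,\qquad g_i\sim\mathcal N(0,I_d).$$
The *risk* of a rule $\Phi$ is $\mathbb E\|\Phi_1-f(z_1)\|^2$. Write $\mathsf Wu(z)=\int W(z,y)u(y)\,\pi(dy)$. Then $f_a=\mathsf W^af/\mathsf W^a1$ is the population version of $\bar X^a$.

For $\Gamma\in(0,1]$, the class $\mathcal M_\Gamma$ consists of the pairs $(W,f)$ satisfying three conditions.

- **(A1)** $W$ is symmetric, $K^{-1}\le W\le K$, and $W$ is $K\Gamma$-Lipschitz in each argument.
- **(A2)** $f$ is $K$-Lipschitz and $\|f\|\le K$.
- **(A3)** $\|f_a(z)-f_a(z')\|\ge K^{-1}\Gamma^a\|f(z)-f(z')\|$ for all $z,z'$ and $1\le a\le L$.

In the CSBM of Javaloy et al., convolution multiplies the class means by $(p-q)/(p+2q)$. The parameter $\Gamma$ plays the role of the size of this factor, and (A3) corresponds to $p\ne q$. Homophily is not assumed. The signal-to-noise ratio of the graph is
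$$\kappa=\Gamma^2D.$$

**Networks with trained bits.** A network with $b$ trained bits is a family $\mathcal F$ of at most $2^b$ $L$-hop rules. The family may depend on $n,D,\Gamma,\sigma$. We grant it perfect training, so that it uses its best member on each model:
$$\mathcal R_{L,b}=\inf_{|\mathcal F|\le2^b}\ \sup_{(W,f)\in\mathcal M_\Gamma}\ \min_{\Phi\in\mathcal F}\ \mathbb E\|\Phi_1-f(z_1)\|^2 .$$
Lower bounds on $\mathcal R_{L,b}$ therefore cover any training on independent graphs. We call the case $b=0$ *unfitted*.

Consider the following $L+1$ designs and rates.

| Hops of convolution | Design | Rate |
|---|---|---|
| $0$ | GAT | $\mathcal E_0=\sigma^2$ |
| $1\le a<L$ | $\mathrm{CAT}(a,L-a)$ | $\mathcal E_a=\dfrac1\kappa+\dfrac{\sigma^2}{\kappa^a}+\Big(\dfrac{\sigma^2}{D^{L-a}}\Big)^{2/(m+2)}$ |
| $L$ | $b$-bit table applied to $\bar X^L_i$ | $\mathcal E_L=\dfrac1\kappa+\dfrac{\sigma^2}{\kappa^L}+(1+b)^{-2/m}$ |

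**Theorem 1.** *Suppose $n\ge D^{2L+2}$, and let $\mathcal E^*=\min\{1,\mathcal E_0,\dots,\mathcal E_L\}$. For all $\sigma>0$, $\Gamma\in(0,1]$ and integers $b\ge0$,*
$$c\,\ell^{-9}\,\mathcal E^*\ \le\ \mathcal R_{L,b}\ \le\ C\,\ell^{6}\,\mathcal E^* .$$
*The upper bound is attained by the design with the smallest rate, or by the constant $0$ if $\mathcal E^*=1$.*

The term $1/\kappa$ is the error in locating a node from its edges. The term $\sigma^2/\kappa^a$ is the feature noise left in the scores. The last term of $\mathcal E_a$ is the error of Lipschitz regression from the $D^{L-a}$ attended nodes. Each hop moved from attention to convolution improves the scores and shrinks the sample.

The lower bound shows that every architecture faces this trade-off. A node at distance $L-t$ from the target is seen with only $t$ generations of its own neighbors, so it cannot be located more accurately than about $\sigma\kappa^{-t/2}$. Distant nodes are far more numerous than near ones. The main step is to show that their number cannot compensate for their uncertain positions.

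Reading off the exponents in Theorem 1 gives the following.

**Corollary 2.** *Let $n\ge D^{2L+2}$, $\kappa=D^\theta$ and $\sigma^2=D^s$, with $\theta\in(0,1]$ and $s\ge0$ fixed. Then $\mathcal R_{L,0}$ decays polynomially in $D$ if and only if some integer $a$ satisfies $s/\theta<a<L-s$. For $b\ge D$, the risk $\mathcal R_{L,b}$ decays polynomially if and only if $s<\theta L$.*

For $\theta=1$ the two conditions are $s<\lfloor L/2\rfloor$ and $s<L$. In this sense, not knowing the law costs half of the depth. For $L=2$ the unfitted condition is $s<\theta$. This is the scaling $\sigma^2\ll\kappa$ that Javaloy et al. give as sufficient for CAT in the CSBM. Here it is necessary for every unfitted two-hop rule.

Theorem 1 does not restrict width, so it does not exclude an optimal network without attention. We next show that such a network must be large or have large Lipschitz constants. A *convolutional network* of depth $T$ and width $w$ computes
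$$H^0_i=X_i,\qquad H_i^{t+1}=F_t\Big(H^t_i,\ \frac1{|B_1(i)|}\sum_{j\in B_1(i)}H_j^t\Big),$$
with states of dimension at most $w$, and outputs $H_i^T$. It has *gain* at most $\Lambda$ if there are $\Lambda_t\ge1$ such that $F_t$ is $\Lambda_t$-Lipschitz, $\|F_t(0,0)\|\le\Lambda_t$, and $\prod_t(5\Lambda_t)\le\Lambda$.

**Theorem 3.** *Let $\sigma=\Gamma=1$ and $\log^2n\le D\le n/K$. Consider at most $2^b$ convolutional networks of depth $T\ge1$, width $w$ and gain at most $\Lambda$. Suppose their size $S=b+wT\log(w\Lambda D)$ is at most $D/\ell$. Then there is a model in $\mathcal M_1$ on which each of them has risk at least*
$$cS^{-2/m}-C\Lambda^2\frac{\log n}{D}.$$

Hence, if $\Lambda^2\log n\le D^{m/(m+2)}$, matching the risk $C\ell^6D^{-2/(m+2)}$ of one CAT layer requires $S\ge c\,\ell^{-3m}D^{m/(m+2)}$. Since $\Lambda\ge5^T$, the bound is informative only for depth $O(\log D)$.

## 5 L-CAT: Interpolating is enough

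For $L=2$ and $b=0$, the optimal rate is the minimum of $1$, $\mathcal E_0$ and $\mathcal E_1$. These are attained by GCN, GAT and CAT respectively.

**Corollary 4.** *Let $\sigma^2\le D\le n/K$, and use the score $\alpha(u,v)=-(\sqrt D+1/\sigma)\|u-v\|_1$ in (1). There are $\lambda_1\in[0,1]$ and $\lambda_2\in\{0,1\}$, not depending on $(W,f)$, for which the risk of L-CAT on all of $\mathcal M_\Gamma$ is at most*
$$C\ell^6\min\Big\{1,\ \ \sigma^2,\ \ \frac{1+\sigma^2}{\kappa}+\Big(\frac{\sigma^2}{D}\Big)^{2/(m+2)}\Big\}.$$
*If $n\ge D^6$, every two-hop rule has worst-case risk at least $c\ell^{-9}$ times this minimum.*

The upper bound here also holds on dense graphs. The models used for our lower bounds satisfy (A3) for all $a\le L$, so the bounds for smaller depths hold on the same class. For $\sigma=\Gamma=1$ and $n\ge D^4$, any one-hop network with $b$ bits therefore has worst-case risk at least $c\ell^{-9}(1+b)^{-2/m}$. This includes a GAT layer with any score and any number of heads.

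L-CAT is meant to learn its interpolation. On a large graph, both the division of hops and the sharpness $R$ can be selected without clean targets and without knowing $\Gamma$ or $m$. Let $\mathcal C$ consist of the constant $0$, the rule $X_i$, and the rules $\mathrm{CAT}(a,L-a)$ with $1\le a<L$ and $R$ a power of two in $[1/D,D^L]$. Let $\hat\Phi\in\mathcal C$ minimize the unbiased risk estimate of Stein (1981),
$$\sum_{i=1}^n\Big(\|X_i-\Phi_i\|^2+2\sigma^2\operatorname{div}_{X_i}\Phi_i-d\sigma^2\Big).\tag{3}$$

**Proposition 5.** *If $1/D\le\sigma^2\le D^L$ and $n\ge D^C$, then on every model in $\mathcal M_\Gamma$,*
$$\mathbb E\,\frac1n\sum_i\|\hat\Phi_i-f(z_i)\|^2\le C\ell^6\min\{1,\mathcal E_0,\dots,\mathcal E_{L-1}\}.$$

## 6 Conclusions and future work

We determined, up to logarithmic factors, how well networks with a given number of hops and trained bits can denoise features on the class $\mathcal M_\Gamma$. Convolved scores with raw values attain the optimum whenever the neighborhood is a better source of information about the law than the weights are. Otherwise, convolution with a trained readout or a trivial rule attains it.

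The results concern squared error and continuous positions, and do not give classification thresholds for the CSBM. The lower bound in Theorem 1 needs tree-like neighborhoods and does not cover weights fitted on the test graph itself. Attention in $\mathrm{CAT}(a,r)$ ranges over an $r$-hop ball. We do not know whether a narrow stack of one-hop attention layers can match it for $r>1$.

# Appendix

## A Theoretical results

We call an event *negligible* if its probability is at most $Ce^{-c\ell^2}$, which decays faster than any power of $D$. Let $V_t(j)$ be the set of nodes at distance exactly $t$ from $j$. Unless stated otherwise, $n\ge D^{2L+2}$.

### A.1 Neighborhoods and convolved features

**Lemma 6.** *For $0\le t\le a\le L$, the map $f_a$ is $C\Gamma^a$-Lipschitz, and its values lie in the convex hull of the values of $f_t$.*

*Proof.* Put $w_a=\mathsf W^a1\in[K^{-a},K^a]$. For any $x\in\mathbb R^d$,
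$$w_a(z)\,(f_a(z)-x)=\int W(z,y)\,w_{a-1}(y)\,(f_{a-1}(y)-x)\,\pi(dy).$$
So $f_a(z)$ is an average of values of $f_{a-1}$. Take $x=f_a(z')$ and subtract the same identity at $z'$, where both sides vanish. By (A1), $\|f_a(z)-f_a(z')\|$ is at most $C\Gamma\|z-z'\|$ times the diameter of the range of $f_{a-1}$. Induction on $a$ finishes the proof. ∎

**Exploration.** Reveal $V_0(j),V_1(j),\dots$ and their positions in order, and drop $j$ from the notation. Domination by a branching process with $\mathrm{Bin}(n,KD/n)$ offspring gives
$$\mathbb E|B_t|^2\le CD^{2t}\qquad(t\le2L).\tag{4}$$

Let $t\le L$, and suppose $|B_{t-1}|\le CD^{t-1}$. Given the past, the nodes outside $B_{t-1}$ are independent. Their positions have $\pi$-density proportional to $\prod_{v\in B_{t-2}}(1-DW(z_v,y)/n)$, and their edges to $V_{t-1}$ are unrevealed. Hence the positions in $V_t$ come from independent trials with total intensity
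$$\big(1+O(D^t/n)\big)\,D\sum_{v\in V_{t-1}}W(z_v,y)\,\pi(dy).\tag{5}$$
For $t=1$ the prefactor is exactly $1-1/n$, for any $n\ge KD$.

Let $u$ be a bounded function that may depend on $z_j$. The sum of $u$ over $V_t$ has conditional variance at most $CD^t\sup\|u\|^2$. The prefactor in (5) changes its mean by at most $C\sup\|u\|$. By Bernstein's inequality, outside a negligible event,
$$\Big\|\sum_{v\in V_t}u(z_v)-D\sum_{v\in V_{t-1}}\mathsf Wu(z_v)\Big\|\le C\ell D^{t/2}\sup\|u\|.\tag{6}$$
Taking $u=1$ and using induction gives, outside a negligible event,
$$cD^t\le|V_t|\le CD^t\qquad(t\le L).\tag{7}$$

**Lemma 7.** *Let $\kappa\ge1$, $1\le a,r\le L$, and $h\in(0,1]$ with $D^rh^m\ge\ell^2$. Call a node $j$ good if the following hold:*

1. *(7) holds at $j$ for $t\le\max(a,r)$;*
2. *$\|\bar X_j^a-f_a(z_j)\|\le C\ell\,\Gamma^a(\kappa^{-1/2}+\sigma\kappa^{-a/2})$;*
3. *at least $cD^rh^m$ nodes of $V_r(j)$ have positions within $h$ of $z_j$.*

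*Outside a negligible event, all nodes of $B_r(1)$ are good. For $a=r=1$ this needs only $n\ge KD$.*

*Proof.* Fix $j$. Item 1 was shown above. Item 3 follows from (5), (7) and Chernoff's bound, since a ball of radius $h$ centered in the cube has $\pi$-measure at least $ch^m$.

For item 2, let $u=f-f_a(z_j)$, so that $\mathsf W^su=w_s(f_s-f_a(z_j))$. Then $\mathsf W^au(z_j)=0$, and Lemma 6 gives $\|\mathsf W^su\|\le C\Gamma^s$ for $s\le a$. For $t\le a$, apply (6) to $\mathsf W^{t-s}u$ at step $s$ and telescope:
$$\Big\|\sum_{v\in V_t}u(z_v)-D^t\,\mathsf W^tu(z_j)\Big\|\le C\ell\sum_{s=1}^tD^{t-s}\Gamma^{t-s}D^{s/2}\le C\ell(\Gamma D)^t\kappa^{-1/2}.$$
Since $\Gamma D\ge\kappa\ge1$, for $t<a$ we also have $\|D^t\mathsf W^tu\|\le C(\Gamma D)^a/\kappa$. Summing over $t\le a$ and dividing by $|B_a|\ge cD^a$ bounds the average of $u$ on $B_a$ by $C\ell\Gamma^a\kappa^{-1/2}$. Outside a negligible event, the averaged noise has norm at most $C\ell\sigma D^{-a/2}=C\ell\Gamma^a\sigma\kappa^{-a/2}$. This proves item 2.

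By exchangeability, the expected number of bad nodes in $B_r(1)$ equals $\mathbb E\big[|B_r(1)|\,\mathbf 1\{1\text{ is bad}\}\big]$. Now apply Cauchy–Schwarz and (4). For $a=r=1$, only the step $t=1$ of the exploration was used. ∎

### A.2 A solution for CAT

Write $\gamma_j=\gamma_{1j}$, $\delta_j=\|\bar X^a_1-\bar X^a_j\|_1$ and $Z=\sum_{j\in B_r(1)}e^{-R\delta_j}$. Since $\delta_1=0$, we have $Z\ge1$. Therefore
$$R\sum_j\gamma_j\delta_j=-\sum_j\gamma_j\log\gamma_j-\log Z\le\log|B_r(1)|,\qquad \sum_j\gamma_j^2\le\frac1Z.\tag{8}$$

The weights depend on the noise that they average. The next lemma controls this dependence on any graph.

**Lemma 8.** *Fix the graph and the positions, and suppose $|B_a(j)|\ge n_0$ for all $j\in B_r(1)$. Then*
$$\mathbb E\Big\|\sigma\sum_j\gamma_jg_j\Big\|^2\le2d\sigma^2\Big(1+\frac{8R^2\sigma^2}{n_0}\Big)\mathbb E\sum_j\gamma_j^2+\frac{8dR^2\sigma^4}{n_0^2}.$$

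*Proof.* We use the second-order Stein identity (Bellec & Zhang, 2021). For $\xi\sim\mathcal N(0,I_n)$ and a Lipschitz map $\gamma:\mathbb R^n\to\mathbb R^n$,
$$\mathbb E\big(\langle\xi,\gamma\rangle-\operatorname{div}\gamma\big)^2=\mathbb E\|\gamma\|^2+\mathbb E\operatorname{tr}\big((\nabla\gamma)^2\big)\le\mathbb E\|\gamma\|^2+\mathbb E\|\nabla\gamma\|_F^2 .$$
Let $\xi$ be the noise in one feature coordinate, and condition on the other coordinates. Set $\gamma_j=0$ outside $B_r(1)$.

Put $\Psi_j=-R\delta_j$ and $\omega_{jl}=\mathbf 1\{l\in B_a(j)\}/|B_a(j)|$. Almost everywhere, $|\partial_l\Psi_j|\le R\sigma|\omega_{1l}-\omega_{jl}|$. Thus $|\partial_l\Psi_j|\le R\sigma/n_0$ and $\|\nabla\Psi_j\|^2\le2R^2\sigma^2/n_0$. Since $\nabla\gamma_j=\gamma_j(\nabla\Psi_j-\sum_i\gamma_i\nabla\Psi_i)$,
$$|\operatorname{div}\gamma|\le\frac{2R\sigma}{n_0},\qquad\|\nabla\gamma\|_F^2\le\frac{8R^2\sigma^2}{n_0}\sum_j\gamma_j^2 .$$
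Use $x^2\le2(x-y)^2+2y^2$ with $x=\langle\xi,\gamma\rangle$ and $y=\operatorname{div}\gamma$, and sum over the $d$ coordinates. ∎

**Lemma 9.** *Let $1\le a<L$ and $r=L-a$, and suppose $\varepsilon^2:=\mathcal E_a\le\min(1,\sigma^2)$. Let $R=1/(\Gamma^ah)$ with $\ell^2\varepsilon\le h\le2\ell^2\varepsilon$. Then $\mathrm{CAT}(a,r)$ has risk at most $C\ell^6\mathcal E_a$. For $a=r=1$ this needs only $n\ge KD$.*

*Proof.* The hypothesis gives $\kappa\ge1$ and $\sigma^2\le D^r$. Also $\varepsilon^2\ge1/D$. Put $h_0=(\sigma^2/D^r)^{1/(m+2)}\le\varepsilon$. Then $D^rh_0^m=\sigma^2/h_0^2\ge1$. So $h'=\min(h,1)$ satisfies $h'\ge h_0$ and $D^rh'^m\ge\ell^2$. Let $G$ be the event of Lemma 7 with radius $h'$.

*Bias.* On $G$, (A3), item 2 and (8) give
$$\sum_j\gamma_j\|f(z_j)-f(z_1)\|\le K\Gamma^{-a}\Big(\frac{\log|B_r(1)|}R+C\ell\Gamma^a\varepsilon\Big)\le C\ell^3\varepsilon .$$
Off $G$ the left side is at most $2K$, which adds at most $C/D$ to the risk.

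*Noise.* On $G$, every $j\in B_r(1)$ with $\|z_j-z_1\|\le h'$ has $R\delta_j\le C$, by Lemma 6 and item 2. Item 3 then gives $Z\ge cD^rh_0^m=c\sigma^2/h_0^2$. By (8),
$$\sigma^2\,\mathbb E\sum_j\gamma_j^2\le Ch_0^2+\sigma^2\,\mathbb P(G^c)\le C\varepsilon^2.$$

Let $G_0\supseteq G$ be the event that item 1 holds for all $j\in B_r(1)$. It depends only on the graph. On $G_0$ apply Lemma 8 with $n_0=cD^a$. We have
$$\frac{R^2\sigma^2}{n_0}\le\frac{C\sigma^2}{\kappa^ah^2}\le C,\qquad\frac{R^2\sigma^4}{n_0^2}\le\frac{C\sigma^2}{D^a}\le C\varepsilon^2 .$$
So the noise contributes at most $C\varepsilon^2$ on $G_0$. Off $G_0$ it contributes at most $d\sigma^2\,\mathbb E[|B_r(1)|\mathbf 1_{G_0^c}]\le C/D$, by (4). ∎

*Proof of the upper bound in Theorem 1.* The constant $0$ has risk at most $K^2$. For GAT with $R=1/\sigma$, (8) gives $\|\Phi_1-X_1\|\le\sigma\log|B_1(1)|$, so its risk is at most $C\ell^2\sigma^2$. If $\mathcal E^*=\mathcal E_a$ with $1\le a<L$, apply Lemma 9.

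Suppose $\mathcal E^*=\mathcal E_L$, so that $\kappa\ge1$. Storing a pair $(f_L(y),f(y))$ to accuracy $D^{-L}$ takes at most $C_1\ell$ bits. If $b<C_1\ell$, the constant table $0$ has risk at most $C\ell^2(1+b)^{-2/m}$.

Otherwise store the pairs for a fixed net with at most $b/(C_1\ell)$ points and mesh $h\le C(\ell/b)^{1/m}$. Output the stored $f(y)$ whose stored $f_L(y)$ is nearest to $\bar X_1^L$. By Lemmas 6 and 7, outside a negligible event the selected $y$ satisfies
$$\|f_L(y)-f_L(z_1)\|\le C\Gamma^L\big(h+\ell\kappa^{-1/2}+\ell\sigma\kappa^{-L/2}\big).$$
Here we used $D^{-L}\le\Gamma^L/\kappa$. The output is bounded, so (A3) gives risk at most $C\ell^2\mathcal E_L$. ∎

*Proof of Corollary 4.* GCN has risk at most $4K^2+d\sigma^2\,\mathbb E|B_1(1)|^{-1}\le C$. GAT uses $R=1/\sigma$ as above. When $\mathcal E_1$ is the minimum, Lemma 9 applies with $R\le\kappa^{1/2}/\Gamma=\sqrt D$. Each of these values of $R$ corresponds to some $\lambda_1\in[0,1]$. The lower bound is Theorem 1 with $L=2$ and $b=0$, which we prove next. ∎

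### A.3 A hard example for every local rule

We use the models
$$W(z,y)=1+\frac{\Gamma}{2m}\langle z,y\rangle,\qquad f(z)=(z,\phi(z),0,\dots,0),\tag{9}$$
where $\phi$ is $1$-Lipschitz and $|\phi|\le1$. Here $1/2\le W\le3/2$ and $\mathsf W1=1$. The first $m$ coordinates of $f_a(z)$ equal $(\Gamma/6m)^az$, and $f$ is $\sqrt2$-Lipschitz. So (9) lies in $\mathcal M_\Gamma$. The last $d-m-1$ feature coordinates are pure noise, and we absorb them into the randomness of the rule.

#### Reduction to a tree

Consider the random tree of depth $L$ in which the children of a node at position $z$ have positions forming a Poisson process of intensity $DW(z,y)\pi(dy)$. The *height* of a node is $L$ minus its depth.

**Lemma 10.** *Given $z_1$, the subgraph induced on $B_L(1)$, with its positions, is within total variation distance $C/D$ of this tree with root position $z_1$.*

*Proof.* Follow the exploration, stopping on the negligible event that (7) fails. At step $t$, each outside node has two or more edges to $V_{t-1}$ with probability $O(D^{2t}/n^2)$. It has position in $dy$ and its only such edge to $v$ with probability $(1+O(D^t/n))(D/n)W(z_v,y)\pi(dy)$.

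Replace each trial by a Poisson process on pairs $(v,y)$ with intensity $DW(z_v,y)\pi(dy)/(n-|B_{t-1}|)$. This costs $O(D^{2t}/n^2)$ per trial, and the superposition is generation $t$ of the tree. An edge inside $V_t$ occurs with probability $O(D^{2t+1}/n)$. The total cost is $O(D^{2L+1}/n)\le C/D$. ∎

#### How well a node can be located

We allow the function $\phi$ to depend on the height: nodes of height $t$ use a $1$-Lipschitz function $\phi_t$. Let $Q_t^z$ be the law of the observed subtree (shape and features) of a node with height $t$ and position $z$. Let $\bar Q_t=\int Q^y_t\,\pi(dy)$. Let $\hat y_t$ be the posterior mean of the position given this subtree, under the prior $\pi$. Then
$$Q_t^z=\mathcal N(\phi_t(z),\sigma^2)\otimes P_t^z,\qquad P_t^z=\mathcal N(z,\sigma^2I_m)\otimes\mathrm{Poi}(D\nu_t^z),$$
where $\mathrm{Poi}$ denotes the Poisson process of child subtrees, $\nu_0^z=0$, and
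$$\nu_t^z=\int W(z,y)\,Q^y_{t-1}\,\pi(dy)=\Big(1+\frac\Gamma{2m}\langle z,\hat y_{t-1}\rangle\Big)\bar Q_{t-1}.\tag{10}$$
Put $v_t=\int\|\hat y_t\|^2d\bar Q_t$, $v_{-1}=0$ and $J_t=2/\sigma^2+\kappa v_{t-1}$.

**Lemma 11.** *For all such $\phi_0,\dots,\phi_L$ and all $t\le L$,*
$$1+\chi^2(Q_t^{z'}\,\|\,Q_t^z)\le e^{J_t\|z-z'\|^2},\qquad J_t\le C\min\Big\{\frac{\max(1,\kappa)^t}{\sigma^2},\ \frac1{\sigma^2}+\kappa\Big\}.$$

*Proof.* The quantity $1+\chi^2$ is multiplicative over independent components. The Gaussian components contribute at most $\exp(2\|z-z'\|^2/\sigma^2)$. The Poisson component contributes $\exp\big(D\int(d\nu_t^{z'}/d\nu_t^z-1)^2d\nu_t^z\big)$. The density in (10) is at least $1/2$, so this exponent is at most $\kappa v_{t-1}\|z-z'\|^2$. This proves the first bound.

Since $\int y\,\pi(dy)=0$, we have $\hat y_t=\int y\,(dQ_t^y/d\bar Q_t-1)\,\pi(dy)$. Cauchy–Schwarz and convexity of $\chi^2$ in its second argument give
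$$v_t\le m\int\chi^2(Q^y_t\,\|\,\bar Q_t)\,\pi(dy)\le m(e^{4mJ_t}-1).$$
Also $v_t\le m$. Hence $v_t\le C\min(1,J_t)$, and so $J_t\le2/\sigma^2+C\kappa\min(1,J_{t-1})$. The second bound follows by induction. ∎

Take $\phi=0$ and $\delta=\frac12\min(1,J_L^{-1/2})$. Let $\mathbf e$ be the first coordinate vector. For $\langle z,\mathbf e\rangle\le0$, the laws $Q_L^z$ and $Q_L^{z+\delta\mathbf e}$ are at total variation distance at most $\frac12(e^{1/4}-1)^{1/2}<0.3$. By Lemma 10, for any rule, the probabilities of an error of at least $\delta/2$ at these two root positions sum to at least $1/2$. Integrating over $z$ gives risk at least $c\delta^2$. Therefore, for every $b$,
$$\mathcal R_{L,b}\ge c\min\{1,\sigma^2,1/\kappa\},\qquad\mathcal R_{L,b}\ge c\min\{1,\sigma^2/\max(1,\kappa)^L\}.\tag{11}$$

We also need that $P_t^z$ is analytic in $z$ at the scale $J_t^{-1/2}$. For a signed measure, $\|\cdot\|$ denotes the total mass of its absolute value.

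**Lemma 12.** *Fix $x,y\in[-1,1]^m$, and let $s_0=\min(1,J_t^{-1/2})$. There are signed measures $G_p$ with $\|G_p\|\le4s_0^{-p}$ such that*
$$W(x,y+s\mathbf e)\,P_t^{y+s\mathbf e}=\sum_{p\ge0}s^pG_p$$
*whenever $|s|<s_0$ and $y+s\mathbf e\in[-1,1]^m$.*

*Proof.* By (10), $d\nu_t^{y+s\mathbf e}/d\nu_t^y=1+s\eta$ for a bounded function $\eta$ with $\int\eta\,d\nu_t^y=0$ and $D\int\eta^2d\nu_t^y\le\kappa v_{t-1}$. So the density of $P_t^{y+s\mathbf e}$ with respect to $P_t^y$ is
$$q(s)=\exp\Big(\frac{s\xi}\sigma-\frac{s^2}{2\sigma^2}\Big)\prod_\omega\big(1+s\eta(\omega)\big).$$
Here $\xi$ is standard normal under $P^y_t$, and the product runs over the finitely many child subtrees.

The function $q$ is entire. For complex $s$, the Gaussian moment generating function and the Poisson product formula give
$$\mathbb E|q(s)|^2=\exp\Big(\frac{|s|^2}{\sigma^2}+D\int\big(|1+s\eta|^2-1\big)\,d\nu_t^y\Big)\le e^{J_t|s|^2}.$$
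The factor $W(x,y+s\mathbf e)$ is affine in $s$ and has modulus at most $2$ for $|s|\le1$. On the circle $|s|=s_0$, its product with $q(s)$ thus has expected modulus at most $2\sqrt e<4$. Cauchy's formula and Fubini's theorem bound the $L^1(P^y_t)$ norm of the $p$-th Taylor coefficient by $4s_0^{-p}$. ∎

#### Choosing the scale

If $\kappa\le1$, then $\mathcal E^*=\min(1,\sigma^2)$ and (11) proves the lower bound. Assume $\kappa>1$. Let $e_a$ be the third summand of $\mathcal E_a$, and define
$$\rho^2=\min\Big\{1,\ \sigma^2,\ \min_{1\le a\le L}\max(\sigma^2/\kappa^a,\ e_a)\Big\}.$$
Then $\mathcal E^*\le\min\{1,\sigma^2,1/\kappa\}+2\rho^2$. By (11), it remains to prove $\mathcal R_{L,b}\ge c\ell^{-9}\rho^2$. If $\sigma^2/\kappa^L\ge\rho^2$, this also follows from (11). We may therefore assume $e_L\ge\rho^2$.

Let $r$ be the largest element of $\{0,\dots,L-1\}$ with $D^r\rho^{m+2}\le\sigma^2$. The value $0$ qualifies because $\rho\le\min(1,\sigma)$. For $1\le t<L-r$, maximality gives $e_t<\rho^2$, and hence $\sigma^2/\kappa^t\ge\rho^2$. The last inequality also holds for $t=0$. With Lemma 11 we obtain
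$$b\le\rho^{-m},\qquad D^r\rho^{m+2}\le\sigma^2,\qquad J_t\le C/\rho^2\quad(0\le t<L-r).\tag{12}$$
So at the scale $\rho$ there are few trained bits, there are few nodes of depth at most $r$, and deeper nodes cannot be located.

#### Hiding bits from distant nodes

Let $k=\lceil(L+1)\log_2D\rceil$ and $M=k^3$. There are disjoint nonempty sets $U_0,U_1\subseteq\{0,\dots,M-1\}$ with
$$\sum_{u\in U_0}u^p=\sum_{u\in U_1}u^p\qquad(0\le p<k).\tag{13}$$
This is the pigeonhole argument for the Prouhet–Tarry–Escott problem (see Borwein & Ingalls, 1994). For $k\ge10$, the $2^M$ subsets have at most $(M+1)^{k^2}<2^M$ vectors of power sums. Take two subsets with the same vector and remove their intersection. The case $p=0$ shows that neither remainder is empty.

Let $c_0\in(0,1)$ be a small constant. Choose $h$ so that $c_0\rho/2\le Mh\le c_0\rho$ and $2/(Mh)$ is an integer. Tile $[-1,1]^m$ by cubes of side $h$. Group them into *cells* of $M$ consecutive cubes in direction $\mathbf e$, numbered $0,\dots,M-1$. The number of cells is
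$$N=\frac{2^m}{Mh^m}\ge\Big(\frac2{c_0\rho}\Big)^m.$$
Let $\beta(y)$ be the distance from $y$ to the boundary of its cube. For $\tau\in\{0,1\}^N$, let $\phi^\tau$ equal $\beta$ on the cubes of cell $j$ with numbers in $U_{\tau_j}$, for each $j$, and $0$ elsewhere. Then $\phi^\tau$ is $1$-Lipschitz and $0\le\phi^\tau\le h/2$.

**Lemma 13.** *Let $c_0$ be small enough. For every $\tau$ and every root position, replacing $\phi^\tau$ by $\phi^{\mathbf 0}$ at all nodes of depth greater than $r$ changes the law of the observed tree by at most $16L/D$ in total variation.*

*Proof.* Make the replacement at one height $t<L-r$ at a time. Two successive laws differ only in $\phi_t$, so they share the family $P_t^y$. By (12), $s_0\ge c\rho\ge2Mh$ when $c_0$ is small.

Condition on all nodes of height greater than $t$, with their positions and features. The subtrees below a node of height $t+1$ and position $x$ form a Poisson process of intensity $D\nu^x_{t+1}$, where
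$$\nu_{t+1}^x=\int\mathcal N(\phi_t(y),\sigma^2)\otimes G(y)\,\pi(dy),\qquad G(y)=W(x,y)P_t^y .$$
Only cells with $\tau_j=1$ contribute to the change in $\nu_{t+1}^x$. Up to sign, such a cell contributes
$$\int_{\text{cube }0}\Big[\mathcal N(\beta(y),\sigma^2)-\mathcal N(0,\sigma^2)\Big]\otimes\Big[\sum_{u\in U_1}G(y+uh\mathbf e)-\sum_{u\in U_0}G(y+uh\mathbf e)\Big]\pi(dy).$$
The first bracket has norm at most $2$. Expand the second by Lemma 12. The terms with $p<k$ cancel by (13), and the rest have norm at most $M\sum_{p\ge k}4\cdot2^{-p}=8M2^{-k}$. Each cube has measure $1/(MN)$, so $\nu^x_{t+1}$ changes by at most $16\cdot2^{-k}$ in norm.

Two Poisson processes can be coupled to agree except with probability at most the norm of the difference of their intensities. The expected number of nodes of height $t+1$ is at most $D^{L-1}$. Each of the at most $L$ replacements therefore costs at most $16D^L2^{-k}\le16/D$. ∎

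#### Reduction to regression

*Proof of the lower bound in Theorem 1.* Fix a family of at most $2^b$ rules. Draw $\tau$ uniformly, and let $\iota=\iota(\tau)$ be the index of the best rule on the model (9) with $\phi=\phi^\tau$. Let $\mathcal S$ consist of $\lceil100D^r\rceil$ independent pairs $(y,\phi^\tau(y)+\sigma\xi)$ with $y\sim\pi$ and $\xi\sim\mathcal N(0,1)$.

*Step 1: $\mathcal S$ suffices to simulate the input.* Given a root position $x$, build the tree as follows.

- Give each node of depth less than $r$ a $\mathrm{Poisson}(D)$ number of children. Obtain each child's position and $(m+1)$-th feature by rejection sampling from unused pairs of $\mathcal S$, accepting $y$ with probability $\frac23W(z_{\rm parent},y)$.
- Generate all nodes of depth greater than $r$ using $\phi^{\mathbf 0}$.
- Draw the root's $(m+1)$-th feature from $\mathcal N(0,\sigma^2)$.
- Generate the first $m$ features of every node from its position.

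The expected number of pairs needed is at most $3D^r$, so $\mathcal S$ runs out with probability at most $0.03$. The change at the root costs at most $h/\sigma\le1/M$ in total variation. By Lemmas 10 and 13, for each $\tau$ and $x$, the simulated input is within total variation distance $0.1$ of the true input given $z_1=x$.

*Step 2: $(\mathcal S,\iota)$ reveals few bits.* Compare each pair with its law under $\phi=0$, and use (12):
$$I(\tau;\mathcal S,\iota)\le\lceil100D^r\rceil\frac{h^2}{8\sigma^2}+b\le CN\,\frac{D^rMh^{m+2}}{\sigma^2}+c_0N\le Cc_0N .$$
The bits $\tau_j$ are independent, so $\sum_jI(\tau_j;\mathcal S,\iota)\le Cc_0N$. A guess of a uniform bit with error probability $p$ requires mutual information at least $2(1/2-p)^2$. Hence, for small $c_0$, any randomized guesses of the $\tau_j$ from $(\mathcal S,\iota)$ have average error probability at least $0.4$.

*Step 3: accurate denoising would reveal the bits.* Fix $u\in U_1$. The *core* of a cell is the cube of side $h/2$ concentric with its cube number $u$. On the core of cell $j$, the function $\phi^\tau$ is at least $h/4$ if $\tau_j=1$ and equals $0$ otherwise.

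To guess $\tau_j$, draw $x$ uniformly from this core and run rule $\iota$ on the simulated input. Guess $1$ if coordinate $m+1$ of the output exceeds $h/8$. A wrong guess implies an error of at least $h/8$.

By Steps 1 and 2, on the true input, rule $\iota$ makes such an error with probability at least $0.3$, averaged over $\tau$ and given that $z_1$ lies in a core. The cores have total measure $2^{-m}/M$. So for some $\tau$, the best rule has risk at least
$$\frac{ch^2}M=\frac{c(Mh)^2}{M^3}\ge c\,\ell^{-9}\rho^2 .\qquad∎$$

### A.4 A hard example for convolutional networks

*Proof of Theorem 3.* Use (9) with $\Gamma=1$. Tile $[-1,1]^m$ by $N$ cubes of side $h$, where $C_2S\le N\le2^mC_2S$ and $C_2$ is a large constant. Draw $\tau\in\{0,1\}^N$ uniformly, and let $\phi=\tau_j\beta$ on cube $j$, with $\beta$ defined as before. For a matrix with $n$ rows, write $\|H\|_n=\|H\|_F/\sqrt n$.

*Step 1: the convolution is close to low rank.* Let $P$ be the row normalization of $A+I$, and let $\bar P_{ij}=W(z_i,z_j)/n$. Then $\|\bar P\|\le3/2$ in operator norm.

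We use the matrix Bernstein inequality (Tropp, 2012). If $Y_i$ are independent centered symmetric $n\times n$ matrices with $\|Y_i\|\le1$ and $\|\sum_i\mathbb EY_i^2\|\le v$, then $\mathbb P(\|\sum_iY_i\|\ge t)\le2ne^{-t^2/(2v+2t/3)}$.

Apply this to the edges given the positions, with $v=3D/2$. Also apply Chernoff's bound to the degrees, which are $\mathrm{Bin}(n-1,D/n)$, and Markov's inequality to $\|X\|_n^2$. With probability at least $3/4$,
$$\delta:=\|P-\bar P\|\le C\sqrt{\log n/D}\le\tfrac12,\qquad\|X\|_n\le C_3,$$
for a constant $C_3\ge1$. We work on this event in the rest of Step 1 and in Step 2.

Let $\bar H^t$ be the states obtained with $\bar P$ in place of $P$, and let $\Pi_t=\prod_{s<t}(5\Lambda_s)$. Then
$$\|\bar H^{t+1}\|_n\le\Lambda_t\big(1+\tfrac52\|\bar H^t\|_n\big),\qquad\|H^{t+1}-\bar H^{t+1}\|_n\le\Lambda_t\big(3\|H^t-\bar H^t\|_n+\delta\|\bar H^t\|_n\big).$$
By induction, $\|\bar H^t\|_n\le C_3\Pi_t$ and $\|H^t-\bar H^t\|_n\le C_3\delta\Pi_t$.

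*Step 2: the output comes from a short list.* By (9), the vectors $(\bar P\bar H^t)_i$ for $t<T$ are determined by $z_i$ and the entries of $\frac1n\sum_j(1,z_j)\otimes\bar H_j^t$. There are at most $(m+1)wT$ such entries, each bounded by $C_3\Lambda$.

Round them to multiples of $1/(wD)$, and rerun each node's recursion with the rounded values. Each aggregated input moves by at most $2/D$, so each output moves by at most $\Lambda/D$. Consequently there is a deterministic list of at most $e^{CS}$ functions with the following property. For every network in the family, coordinate $m+1$ of its output is within $C\Lambda\sqrt{\log n/D}$, in $\|\cdot\|_n$, of $(G(X_i,z_i))_i$ for some $G$ in the list.

*Step 3: every function in the list fails.* Fix $G$. Here the core of a cube is the concentric cube of half its side. Say that node $i$ is *missed* if $z_i$ lies in a core and $|G(X_i,z_i)-\phi(z_i)|\ge h/8$.

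Given that $z_i$ lies in core $j$, the probability $p_j(\tau_j)$ of a miss depends on $\tau$ only through $\tau_j$. Two unit-variance Gaussians whose means differ by at most $1$ are at total variation distance less than $1/2$. Hence $p_j(0)+p_j(1)\ge1/2$.

By Hoeffding's inequality, $\frac1N\sum_jp_j(\tau_j)\ge1/8$ except with probability $e^{-N/32}$. Given such a $\tau$, the pairs $(X_i,z_i)$ are independent, so at least $2^{-m}n/16$ nodes are missed except with probability $e^{-cn}$. Since $N\ge C_2S$ and $n\ge\ell S$, a union bound over the list has total failure probability at most $1/4$.

Thus, with probability at least $1/2$, every network in the family has root mean squared error at least $ch-C\Lambda\sqrt{\log n/D}$. Apply this to the best network for each $\tau$. Since $h\ge cS^{-1/m}$, squaring and taking expectations gives the claimed bound for some $\tau$. ∎

### A.5 Selecting the layer

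*Proof of Proposition 5.* Fix $\Phi\in\mathcal C$. Subtract $\|\Phi_i-f(z_i)\|^2$ from the $i$-th summand of (3). The difference is
$$\zeta_i=\sigma^2(\|g_i\|^2-d)-2\sigma\langle g_i,\Phi_i-f(z_i)\rangle+2\sigma^2\operatorname{div}_{X_i}\Phi_i .$$
Condition on the graph and the positions. Then $\zeta_i$ has mean zero by Gaussian integration by parts, and it depends only on the noise in $B_L(i)$. Differentiating (2) gives
$$|\operatorname{div}_{X_i}\Phi_i|\le d+2dR\max_{j\in B_L(i)}\|X_j\|.$$
So the conditional second moment of $\zeta_i$ is at most $D^{C}|B_L(i)|$. Terms at distance greater than $2L$ are conditionally independent. By (4),
$$\mathbb E\Big(\frac1n\sum_i\zeta_i\Big)^2\le\frac{D^C}n\,\mathbb E|B_{2L}(1)|^2\le\frac{D^{C_4}}n$$
for a constant $C_4$.

Since $|\mathcal C|\le C\ell$, the expected loss of $\hat\Phi$ exceeds the smallest risk in $\mathcal C$ by at most $C\ell(D^{C_4}/n)^{1/2}$. This is at most $1/D$ once $n$ exceeds a large enough power of $D$. Moreover, $1/D\le\min\{1,\mathcal E_0,\dots,\mathcal E_{L-1}\}$.

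The constant $0$ and the rule $X_i$ have risks at most $K^2$ and $d\sigma^2$. When Lemma 9 applies, its interval for $R$ contains a power of two and lies in $[1/(2\ell^2),D^{a/2}]$. So $\mathcal C$ contains a rule with risk at most $C\ell^6\min\{1,\mathcal E_0,\dots,\mathcal E_{L-1}\}$. ∎
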